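# Square root mixing for Latent Dirichlet Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jonasson bounded the mixing time of the Gibbs sampler for Latent Dirichlet Allocation by $O(m\log m)$ rounds for a corpus of two documents of length $m$. We ask whether more documents make the sampler faster. For corpora drawn from the model itself, with any fixed number of topics and any fixed vocabulary at least that large, we find the exact order of the mixing time from warm starts, up to relabelling of the topics. It depends on the Dirichlet parameter $\alpha$ of the topic proportions. With at least $m^{\alpha/2}$ documents, the number of rounds is of order $\sqrt m$ for $\alpha<1$, $\sqrt m\log m$ for $\alpha=1$, $m^{\alpha/2}$ for $1<\alpha<2$, $m/\log m$ for $\alpha=2$ and $m$ for $\alpha>2$. We also find the crossover for fewer documents. In it, when $\alpha<1$, adding documents reduces even the total number of updates. Up to logarithmic factors, the same orders hold from single starting states that are typical for the posterior.

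*AMS Subject classification:* 60J10, 62F15

*Key words and phrases:* mixing time, collapsed Gibbs sampler, topic model, Poincaré inequality

*Short title:* Square root mixing for LDA

## 1 Introduction

A Markov chain Monte Carlo sample is only as good as the guess that the chain has run long enough. For the Gibbs samplers of machine learning this guess is seldom backed by a theorem. Here we determine the order of the mixing time for Latent Dirichlet Allocation (LDA) [5] on text that the model itself has produced.

There are $K$ topics, $V$ distinct words and $D$ documents of length $m$, so the corpus has $N=Dm$ positions. The topics are the rows $\phi_k$ of a stochastic $K\times V$ matrix $\Phi$, drawn independently from the Dirichlet$(\beta,\dots,\beta)$ distribution. Document $d$ has a row vector $\theta_d$ of topic proportions, drawn independently from the Dirichlet$(\alpha,\dots,\alpha)$ distribution. Independently, each position $i$ of document $d$ receives a topic $z_i$ from $\theta_d$ and then a word $w_i$ from $\phi_{z_i}$. Only the words are observed.

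Let $\pi$ be the posterior distribution of $z\in S=[K]^N$. The collapsed Gibbs sampler $\{R_t\}$ of [9], run with random scan, picks a uniform position $i$ and resamples $z_i$ from $\pi$ given the other coordinates $z_{-i}$. A *round* is $N$ steps.

Jonasson [11] considered a corpus with $D=K=V=2$ and $\alpha=\beta=1$. Its posterior lies along a surface of topic pairs that fit equally well, and the sampler has to diffuse across this surface. His bound is $O(m\log m)$ rounds from starting states in a set of high posterior probability. He expected larger corpora to be not much worse, and speculated that a small $\alpha$ slows the sampler down.

Adding documents has two opposite effects. The surface shrinks, since the simplex spanned by the topics must enclose every document. But the topics also become harder to move, since every document must move with them. Which effect wins?

**Definition 1.1.** For a distribution $\lambda$ on $S$, let $\bar\lambda$ be its average over the $K!$ relabellings of the topics, and put
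$$\tau_{\rm mix}(\kappa,\lambda)=\min\{t:\|\mathbb P_{\bar\lambda}(R_t\in\cdot)-\pi\|_{TV}\le\kappa\}.$$
For a point mass at $x$ we write $\tau_{\rm mix}(\kappa,x)$.

This is the mixing time of the partition of the corpus into unnamed topics. The surface in [11] has a disjoint mirror image under exchange of the two topics, so the bound there is also to be read in this sense.

**Definition 1.2.** The mixing time from $M$-warm starts is $\tau_{\rm warm}(\kappa,M)=\max\{\tau_{\rm mix}(\kappa,\lambda):\lambda\le M\pi\}$.

Let $X$ have the Beta$(\alpha,(K-1)\alpha)$ distribution of a single topic proportion, and set
$$J_p(s)=\mathbf E(X+s)^{-p},\qquad \delta=\max(D^{-1/\alpha},m^{-1/2}),\qquad T=m\,\frac{J_1(\delta)}{J_2(\delta)}.$$

**Theorem 1.3.** *Fix $2\le K\le V$, $\alpha,\beta>0$, $\kappa\in(0,1/2)$, $M\ge2$ and $\eta>0$. Let $D=D(m)$ satisfy $D/\log m\to\infty$ and $\log D=o(m)$, and draw the corpus from the model. There is a $C<\infty$ such that for all large $m$ the following hold with probability at least $1-\eta$.*

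*(a) $C^{-1}NT\le\tau_{\rm warm}(\kappa,M)\le CNT$.*

*(b) There is a set $B\subseteq S$ with $\pi(B)\ge1-\eta$ such that for every $x\in B$,*
$$C^{-1}NT\le\tau_{\rm mix}(\kappa,x)\le CN\big(T+\sqrt m\log^2N\big).$$

The number of rounds $T$ has the following order.

| | $D\le m^{\alpha/2}$ | $D\ge m^{\alpha/2}$ |
|---|---|---|
| $\alpha<1$ | $mD^{-1/\alpha}$ | $\sqrt m$ |
| $\alpha=1$ | $mD^{-1}\log D$ | $\sqrt m\log m$ |
| $1<\alpha<2$ | $mD^{1-2/\alpha}$ | $m^{\alpha/2}$ |
| $\alpha=2$ | $m/\log D$ | $m/\log m$ |
| $\alpha>2$ | $m$ | $m$ |

So more documents help exactly when $\alpha\le2$, and sparse priors are the fastest. For $\alpha<1$ the total number of steps, $m^2D^{1-1/\alpha}$, decreases with $D$ until it reaches $m^{(3+\alpha)/2}$. For $D$ polynomial in $m$, the bounds in (b) differ by a factor $O(\log^2m)$. They match if in addition $\alpha>1$, or $D\le m^{\alpha/2-\epsilon}$ for some $\epsilon>0$.

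The heuristic behind $T$ is as follows. A document at distance $X$ from a face of the simplex carries information $(X+\delta)^{-2}$ about the position of that face. The face is therefore uncertain by
$$r=(DJ_2(\delta))^{-1/2}.$$
In one round the proportion $X$ changes with variance about $X/m$, so the document resists a motion of the face with friction $m/(X+\delta)$. The frictions add up to $mDJ_1(\delta)$, and diffusing a distance $r$ takes $r^2mDJ_1(\delta)=T$ rounds.

The proof uses functional inequalities. Write $\operatorname{Ent}f=\mathbb E[f\log f]-\mathbb Ef\log\mathbb Ef$ and
$$\mathcal E(f)=\sum_i\mathbb E\operatorname{Var}(f\mid z_{-i}),\qquad \mathcal H(f)=\sum_i\mathbb E\operatorname{Ent}(f\mid z_{-i}).$$
The transition operator $P$ is the average of the projections $P_if=\mathbb E[f\mid z_{-i}]$. Hence $0\le P\le I$ and $\langle f,(I-P)f\rangle=\mathcal E(f)/N$. Recall that $\operatorname{Var}\sqrt f\le\operatorname{Ent}f$, and that expected conditional variances and entropies decrease when one conditions on more. We also need two standard results, found in [6] and in [7, Lemmas 7.12 and 7.16] respectively.

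**Lemma 1.4.** *Under a product measure, $\operatorname{Var}f$ is at most the sum over the coordinates of the expected variance of $f$ given all other coordinates. The same holds for $\operatorname{Ent}f$.*

**Lemma 1.5.** *Let $\Gamma\subset\mathbb R^n$ be convex, contain a ball of radius $c$ and lie in a ball of radius $L$. There are $q>2$ and $C$, depending only on $n,c,L$, such that $\|g-\bar g\|_{L^q(\Gamma)}\le C\|\nabla g\|_{L^2(\Gamma)}$ for all smooth $g$, where $\bar g$ is the mean of $g$ over $\Gamma$.*

**Remarks on notation.** The symbols $\mathbb E$, $\operatorname{Var}$ and $\operatorname{Ent}$ refer to the joint posterior of $(z,\theta,\Phi)$, whose $\Phi$-marginal is called $\mu$. Boldface $\mathbf P$ and $\mathbf E$ refer to the generation of the corpus, with a subscript when $\Phi$ is given. The generating parameters are $\Phi^*$ and $\theta_d^*$. Norms are Euclidean, $\underline\theta=\min_k\theta_k$, $\sigma=m^{-1/2}$ and $b=\min(\alpha,1)$. Positive constants $c,C$ may depend on the quantities fixed in the theorem but not on $m$ or $D$, and $m$ is always large.

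**Other remarks.** Jonasson [12] gave corpora with exponentially slow mixing. In [13] he obtains sharp mixing times for mean-field chains of fixed dimension with a nondegenerate attracting point. This covers partially collapsed LDA, and full LDA conditionally on its landscape. Ascolani and Zanella [3] prove that Gibbs samplers for a class of hierarchical models mix from warm starts in boundedly many iterations, as the number of groups grows with the group size fixed. A Wright–Fisher limit of the collapsed sampler for mixtures is found in [2]. We know of no earlier determination of the LDA mixing time when $D$ and $m$ grow together.

Several ideas below are borrowed. The comparison with an uncollapsed sampler goes back to [15], and the split into fast and slow variables follows the two-scale method of [10]. The level set argument is modelled on the spectral profile [8], and the appendix adapts the Lyapunov method of [4]. Posterior concentration is proved by the classical testing method [18, Chapter 10]; for earlier contraction rates in LDA see [16]. The threshold $\alpha=2$ is familiar from the estimation of endpoints [17].

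## 2 Proof of Theorem 1.3

For $s\le1/2$, the order of $J_p(s)$ is $s^{\alpha-p}$, $\log(1/s)$ or $1$ according as $\alpha<p$, $\alpha=p$ or $\alpha>p$. This gives the table. We also have $\mathbf P(\underline\theta\le s)\le Cs^\alpha$ and
$$cs^{\alpha-p}\le J_p(s)\le\mathbf E(\underline\theta+s)^{-p}\le KJ_p(s).$$
Since $D\delta^\alpha\ge1$ and $J_2(\delta)\le J_1(\delta)/\delta\le m$, it follows that
$$N^{-1/2}\le r\le C\delta,\qquad T\ge\sqrt m. \tag{1}$$

We begin with two lemmas about a single document with known topics. Let $\Phi$ belong to a fixed compact set $\mathcal K$ of stochastic matrices with positive entries and rank $K$. Let the word frequencies $y=(y_j)$ of the document be bounded below by a positive constant. Put
$$\ell(v)=m\sum_jy_j\log v_j,\qquad p(\Phi)=\int e^{\ell(\theta\Phi)}\operatorname{Dir}(\theta)\,d\theta,$$
where $\operatorname{Dir}$ is the prior density of $\theta$. Let $\nu=\nu_\Phi$ be the normalized integrand, which is the posterior of $\theta$ given $\Phi$. Let $\hat\theta$ maximize $\ell(\theta\Phi)$ over the simplex, and set
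$$s=\sigma+\min_k\hat\theta_k,\qquad \rho=1+\sqrt m\,|y-\hat\theta\Phi|.$$
The Wright–Fisher norm of a gradient is given by
$$|\nabla g|_\theta^2=\sup\Big\{(v\cdot\nabla g)^2:\ \sum_kv_k=0,\ \sum_kv_k^2/\theta_k\le1\Big\}.$$

**Lemma 2.1.**

*(i) $\int\exp(cm|\theta-\hat\theta|^2)\,d\nu\le C$.*

*(ii) For smooth $g$, $\operatorname{Var}_\nu g\le\frac C{ms}\int|\nabla g|_\theta^2\,d\nu$.*

*(iii) If $H$ and $U$ have zero row sums, then the second derivative of $\log p$ at $\Phi$ in the direction $H\Phi+U$ is at most $C\rho^2(|H|^2/s^2+m|U|^2)$ in absolute value.*

*(iv) Let $\sigma\le\delta'\le1$, $a(\theta)=\sum_k\log(\theta_k+\delta')$, $\omega=(\delta'+\min_k\hat\theta_k)^{-1}$ and $H_0=I-K^{-1}\mathbf 1\mathbf 1^{\mathsf T}$. Then $\operatorname{Var}_\nu a\le C\sigma^2\omega^2$ and*
$$\frac d{d\tau}\Big|_{\tau=0}\int a\,d\nu_{(I+\tau H_0)\Phi}=\sum_k\frac{1/K-\hat\theta_k}{\hat\theta_k+\delta'}+O\Big(\frac{\rho\omega\sigma}s\Big),$$
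*uniformly in $\delta'$.*

The proof is in the appendix.

**Lemma 2.2.** *For a function $f$ of the topic assignments of the document, conditionally on $\Phi$,*
$$\operatorname{Var}f\le\frac Cs\sum_i\mathbb E\operatorname{Var}(f\mid z_{-i}).$$

*Proof.* Given $\theta$, the $z_i$ are independent, and $z_i=k$ has probability $\theta_k\phi_{kw_i}/(\theta\Phi)_{w_i}\le C\theta_k$. For $g(\theta)=\mathbb E[f\mid\theta]$ we have
$$v\cdot\nabla g=\operatorname{Cov}\Big(f,\sum_iv_{z_i}/\theta_{z_i}\,\Big|\,\theta\Big).$$
By Cauchy–Schwarz, $|\nabla g|_\theta^2\le Cm\operatorname{Var}(f\mid\theta)$. Lemma 2.1(ii) now gives
$$\operatorname{Var}f=\mathbb E\operatorname{Var}(f\mid\theta)+\operatorname{Var}g\le(C/s)\,\mathbb E\operatorname{Var}(f\mid\theta).$$
Apply Lemma 1.4 given $\theta$, and then drop the conditioning on $\theta$. $\square$

Next we locate the posterior of $\Phi$. Fix a small $\eta$, and call an event *likely* if its probability is at least $1-\eta$ for large $m$. The number of likely events that we intersect does not depend on $\eta$, and $\eta$ will be adjusted at the end.

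Choose a compact set $\mathcal K_0$ of positive stochastic matrices of rank $K$, closed under relabelling, such that $\Phi^*\in\mathcal K_0$ is likely. Let $\mathcal K$ be its closed $c_0$-neighbourhood, with $c_0$ small, and condition on $\Phi^*\in\mathcal K_0$. Since $\log D=o(m)$, Hoeffding's inequality makes it likely that the frequencies $y_d$ of all documents are bounded below by a constant. The two lemmas then apply to every document and every $\Phi\in\mathcal K$, and we write $\hat\theta_d,s_d,\rho_d,\omega_d$ for the corresponding functions of $\Phi$.

Choose a $V\times K$ matrix $\Lambda$, bounded over $\mathcal K_0$, with $\Phi^*\Lambda=I$ and $\Lambda\mathbf 1=\mathbf 1$. For example, take $\Lambda_0+K^{-1}(\mathbf 1-\Lambda_0\mathbf 1)\mathbf 1^{\mathsf T}$, where $\Lambda_0$ is the pseudoinverse of $\Phi^*$. Every $\Phi$ with unit row sums can be written as
$$\Phi=(I+H)\Phi^*+U,\qquad H=\Phi\Lambda-I,\qquad U=\Phi(I-\Lambda\Phi^*),$$
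where $H$ and $U$ have zero row sums. We use the affine coordinates $u=(H/r,\sqrt N\,U)$.

**Lemma 2.3.** *There is a set $\mathcal A$ of corpora with $\mathbf P_{\Phi^*}(\mathcal A)\ge1-\eta$ and the following properties. If $\Phi$ is at distance at least $c_0$ from all relabellings of $\Phi^*$, then $\mathbf P_\Phi(\mathcal A)\le Ce^{-cD}$. If $|\Phi-\Phi^*|\le c_0$, then $\mathbf P_\Phi(\mathcal A)\le Ce^{-c|u|^b}+Ce^{-cD}$.*

*Proof.* We use three kinds of statistics $Y$ of one document. Let $\mathcal A$ be the event that the corpus average of each lies within a stated tolerance of $\mathbf E_{\Phi^*}Y$. The tolerances contain a constant $C_1$, and Chebyshev's inequality gives $\mathbf P_{\Phi^*}(\mathcal A)\ge1-\eta$ when $C_1$ is large.

First let $Y$ be the indicator tensor of the first three words, with tolerance $C_1/\sqrt D$. Its mean is $\mathbf E(\theta\Phi)^{\otimes3}$. By the formula for Dirichlet moments, $\mathbf E(\theta\Phi)^{\otimes n}$ is a positive multiple of $\sum_k\phi_k^{\otimes n}$ plus a polynomial in the lower power sums. Hence, as in [1], $\sum_k\phi_k^{\otimes3}$ is a polynomial in $\mathbf E_\Phi Y$.

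A sum of the cubes of $K$ linearly independent vectors has no other representation as a sum of $K$ cubes [14]. Moreover, the map $\Phi\mapsto\sum_k\phi_k^{\otimes3}$ has an injective derivative at $\Phi^*$. Indeed, contracting its derivative in a direction $\Delta$ twice with the $k$th column of $\Lambda$ gives $\Delta_k+2(\Delta\Lambda)_{kk}\phi_k^*$, which vanishes only if $\Delta_k=0$. By compactness, $|\mathbf E_\Phi Y-\mathbf E_{\Phi^*}Y|\ge c\,\mathrm{dist}$, where $\mathrm{dist}$ is the distance from $\Phi$ to the nearest relabelling of $\Phi^*$. Hoeffding's inequality gives
$$\mathbf P_\Phi(\mathcal A)\le C\exp(-cD\,\mathrm{dist}^2). \tag{2}$$
This proves the first claim. From now on let $|\Phi-\Phi^*|\le c_0$.

Second, let $y'$ and $y''$ be the frequencies in the two halves of the document, and take $Y=(y'\Lambda)^{\mathsf T}y''(I-\Lambda\Phi^*)$ with tolerance $C_1/\sqrt N$. Its mean $(I+H)^{\mathsf T}\mathbf E[\theta^{\mathsf T}\theta]\,U$ vanishes at $\Phi^*$ and has norm at least $c|U|$. Also $|Y|\le C(|U|+|y''-\theta\Phi|)$, which is subgaussian on the scale $|U|+\sigma$. Hence
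$$\mathbf P_\Phi(\mathcal A)\le C\exp\big(-c\min(D,N|U|^2)\big).$$
This suffices if $\sqrt N|U|\ge|H|/r$. So assume the opposite inequality, which by (1) implies $|U|\le|H|$. If $\alpha>2$, then $r$ is of order $D^{-1/2}$ and (2) suffices.

The third kind of statistic is used only for $\alpha\le2$. For each $s=2^n\delta\le1/2$ with $n\ge0$, let $\chi(x)=s^{-1}(\pi/2-\arctan(x/s))$, so that $\chi'(x)=-1/(s^2+x^2)$. With $t=y\Lambda$, take $Y=(t_l\chi(t_k))_{l,k}$, with tolerance $C_1(n+1)\sqrt{J_2(s)/D}$.

Suppose that $|H|\le s$, and put $\Delta=\Phi-\Phi^*$ and $\Phi_\tau=\Phi^*+\tau\Delta$ for $0\le\tau\le1$. Under $\Phi_\tau$ we have $|t-\theta|\le Cs\xi$, where $\xi\ge1$ has uniformly subgaussian tails given $\theta$. Therefore
$$|\chi^{(i)}(t_k)|\le\frac{C\xi^{i+1}}{(\theta_k+s)^{i+1}}\quad(i=0,1,2),\qquad -\chi'(t_k)\ge\frac c{\xi^2(\theta_k+s)^2},$$
and the same holds at all points within $C/m$ of $t$. In particular $|Y|\le C/s$ and $\mathbf E|Y|^2\le CJ_2(s)$.

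Let $\psi(t)=\langle H,Y\rangle=\sum_k(tH)_k\chi(t_k)$. Let $t'$ be $t$ without the contribution of the last word, and let $\Lambda_j$ be the rows of $\Lambda$. Since $\Delta\mathbf 1=0$, $\Delta\Lambda=H$ and $|\Delta|\le C|H|$, Taylor's formula gives
$$\begin{aligned}\frac d{d\tau}\mathbf E_{\Phi_\tau}\psi(t)&=m\,\mathbf E\sum_j(\theta\Delta)_j\,\psi(t'+\Lambda_j/m)\\&=\mathbf E[\nabla\psi(t')\cdot\theta H]+O\big(|H|^2J_3(s)/m\big)\\&\le-c\,\mathbf E\sum_k\frac{(\theta H)_k^2}{(\theta_k+s)^2}+C|H|^2\big(J_1(s)+\sigma J_2(s)\big).\end{aligned}$$
The coordinates of $\theta$ other than $\theta_k$, after normalization, are independent of $\theta_k$ and have a positive definite second moment matrix. So the last expectation is at least $cJ_2(s)\sum_{l\ne k}H_{lk}^2-C|H|^2$. Here $\sum_{l\ne k}H_{lk}^2\ge c|H|^2$, because the row sums vanish. Since $\alpha\le2$, we have $J_1(s)=o(J_2(s))$ as $s\to0$.

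Take the least $n$ with $s\ge|H|$. If $c_0$ is small, integration over $\tau$ yields
$$|\mathbf E_\Phi Y-\mathbf E_{\Phi^*}Y|\ge c|H|J_2(s).$$
We may assume that $v=|H|/r$ is large. Then $2^n\le Cv$ by (1), and $J_2(s)\ge c2^{-n(2-b)}J_2(\delta)$. It follows that $D|H|^2J_2(s)\ge cv^b$. The difference of the means thus exceeds twice the tolerance, and Bernstein's inequality gives $\mathbf P_\Phi(\mathcal A)\le C\exp(-cv^b)$. $\square$

Put $\xi_d=1+\sqrt m\,|y_d-\theta_d^*\Phi^*|$. Given $\theta_d^*$, this variable has mean at most $2$ and uniformly subgaussian tails.

**Proposition 2.4.** *On an intersection of likely events there is a convex set $\Gamma$ of matrices, with $\{|u|\le c\}\subseteq\Gamma\subseteq\{|u|\le C\}$, such that the following hold. Here $\bar\Gamma$ is the union of the relabellings of $\Gamma$.*

*(i) $\mu(\bar\Gamma)\ge1-2\eta$ and $\mu(\mathcal K^c)\le1/N$.*

*(ii) On $\Gamma$, the density of $\mu$ with respect to $du$ lies between $c$ and $C$.*

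*(iii) For $\Phi\in\Gamma$ we have $\sum_d1/s_d\le CDJ_1(\delta)$ and, for every $d$,*
$$\rho_d\le C\xi_d,\qquad|\hat\theta_d-\theta_d^*|\le C\delta\xi_d,\qquad\frac1{s_d}\le\frac{C\xi_d^2}{\underline\theta_d^*+\delta}. \tag{3}$$

*Proof.* Let $\gamma$ be a small constant, let $L\ge1$ and put $t_d=y_d\Lambda$. If $\sigma>\gamma\delta$, let $\Gamma_L=\{|u|\le L\}$. If $\sigma\le\gamma\delta$, require in addition that all coordinates of all the vectors $t_d(I-H)$ are at least $\gamma\delta$. In both cases $\Gamma_L$ is convex.

In the second case $\delta=D^{-1/\alpha}$. Consider the condition
$$\underline\theta_d\ge2\gamma\delta+C_2|y_d-\theta_d\Phi|\quad\text{for all }d, \tag{4}$$
where $C_2=2\sup_{\mathcal K_0}|\Lambda|$. Under the model it fails with probability at most $CD((\gamma\delta)^\alpha+\sigma^\alpha)\le C\gamma^\alpha$, and we choose $\gamma$ to make this at most $\eta^2$. It is then likely that the generating parameters satisfy (4), and likely that (4) has posterior probability at least $1-\eta$.

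The former gives $t_{dk}\ge2\gamma\delta$, so by (1), $\Gamma_1$ contains a ball $\{|u|\le c\}$. If $(\Phi,\theta)$ satisfies (4) and $|u|\le L$, then the identity
$$t_d(I-H)=\theta_d(I-H^2)+(y_d-\theta_d\Phi)\Lambda(I-H)$$
shows that $\Phi\in\Gamma_L$, since $|H|^2=o(\delta)$. So the extra requirement, over all relabellings together, removes posterior mass at most $\eta$.

To prove (3) on $\Gamma_L$, put $\vartheta=\theta_d^*$ in the first case and $\vartheta=t_d(I+H)^{-1}$ in the second. In the second case $\vartheta_k\ge\gamma\delta/2$ and $\vartheta\Phi=t_d\Phi^*+\vartheta U$. In both cases, therefore, $\vartheta$ is a probability vector with
$$|y_d-\vartheta\Phi|\le C\sigma\xi_d,\qquad|\vartheta-\theta_d^*|\le C\delta\xi_d,\qquad\underline\vartheta+\sigma\ge c\delta.$$
The Kullback–Leibler divergence of $y_d$ from $\hat\theta_d\Phi$ is at most that from $\vartheta\Phi$, which is at most $C\sigma^2\xi_d^2$. Pinsker's inequality gives $\rho_d\le C\xi_d$, and hence $|\hat\theta_d-\vartheta|\le C\sigma\xi_d$. Finally $\underline\theta_d^*+\delta\le C\xi_d(\underline\vartheta+\sigma)\le C\xi_d^2s_d$. This proves (3).

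By Markov's inequality it is likely that
$$\sum_d\xi_d^6(\underline\theta_d^*+\delta)^{-p}\le CDJ_p(\delta),\qquad p=0,1,2, \tag{5}$$
which completes (iii).

Let $Z(\Phi)$ be the likelihood of the corpus under $\Phi$ divided by that under $\Phi^*$. At $\Phi\in\Gamma_L$ we have $\Phi^*=(I+H)^{-1}(\Phi-U)$. So a direction of unit length in the $u$-coordinates has the form $H'\Phi+U'$ with $|H'|\le2r$ and $|U'|\le2/\sqrt N$. Lemma 2.1(iii), (3) and (5) give
$$|\nabla_u^2\log Z|\le C(L)\quad\text{on }\Gamma_L. \tag{6}$$
In particular $Z(u)Z(-u)\ge c$ on a small ball, so $\int_{\Gamma_1}Z\,du\ge c$. Write $d\Phi=v_0\,du$, where $v_0\ge N^{-C}$. The prior density is bounded above and below on $\mathcal K$, so the prior integral of $Z$ is at least $cv_0$, with $c$ independent of $L$.

Now $\mathbf E_{\Phi^*}[Z(\Phi);\mathcal A]=\mathbf P_\Phi(\mathcal A)$. By Lemma 2.3 and Markov's inequality, it is likely that on $\mathcal A$ the following two bounds hold. The prior integral of $Z$ over $\mathcal K^c$ is at most $Ce^{-cD}$, and the one outside all relabellings of $\{|u|\le L\}$ is at most
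$$Cv_0\int_{|u|>L}e^{-c|u|^b}du+Ce^{-cD}.$$
Since $\log N=o(D)$, (i) follows for $\Gamma=\Gamma_L$ with $L$ a large constant.

Since $\mathbf E_{\Phi^*}Z=1$, it is likely that $\int_{|u|\le1}Z\,du\le C$. Together with (6), this bounds $\nabla_u\log Z$ at $u=0$. By (6) and convexity, $\log Z$ is bounded on $\Gamma$. As $\mu(\Gamma)\ge(1-2\eta)/K!$, this proves (ii). $\square$

From here on the corpus is assumed to lie in these events. Call a function on $S$ *invariant* if it is unchanged by relabelling. Both upper bounds come from the next inequality.

**Proposition 2.5.** *There is a constant $\zeta>0$ such that for each invariant $f$ there is a number $f_0\in[\min f,\max f]$ with*
$$\mathbb E\big[(f-f_0)^2;\ z\in E,\ \Phi\in\bar\Gamma\big]\le C\big(\sqrt m+T\pi(E)^\zeta\big)\mathcal E(f)\qquad\text{for all }E\subseteq S.$$

*Proof.* Put
$$g(\Phi)=\mathbb E[f\mid\Phi],\qquad\mathcal E_d(\Phi)=\sum_{i\in d}\mathbb E[\operatorname{Var}(f\mid z_{-i},\Phi)\mid\Phi],$$
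so that $\sum_d\mathbb E\,\mathcal E_d\le\mathcal E(f)$. Given $\Phi$, the documents are independent. By Lemmas 1.4 and 2.2,
$$\mathbb E[(f-g)^2;\Phi\in\mathcal K]\le C\sqrt m\,\mathcal E(f). \tag{7}$$

The derivative of $g$ in a unit direction $\Delta$ is $\sum_d\operatorname{Cov}(f,S_d\mid\Phi)$, where $S_d=\sum_{i\in d}\Delta_{z_iw_i}/\phi_{z_iw_i}$. Given also $\theta_d$, the sum $S_d$ has variance at most $Cm$, and its mean is $Cm$-Lipschitz in $\theta_d$. So $\operatorname{Var}(S_d\mid\Phi)\le Cm$ by Lemma 2.1(i). Conditioning on the other documents and using Lemma 2.2, we get
$$\operatorname{Cov}(f,S_d\mid\Phi)^2\le Cm\,\mathcal E_d/s_d.$$
By Cauchy–Schwarz, (1) and Proposition 2.4(iii), on $\Gamma$,
$$|\nabla_ug|^2\le Cr^2m\sum_d\frac1{s_d}\sum_d\mathcal E_d\le CT\sum_d\mathcal E_d.$$
Let $f_0$ be the Lebesgue mean of $g$ on $\Gamma$. Lemma 1.5, Proposition 2.4(ii) and invariance give
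$$\mathbb E[|g-f_0|^q;\Phi\in\bar\Gamma]^{2/q}\le CT\mathcal E(f).$$
Hölder's inequality and (7) finish the proof, with $\zeta=1-2/q$. $\square$

Recall that $T\ge\sqrt m$. Taking $E=S$ shows that for invariant $f$ with $0\le f\le M$,
$$\operatorname{Var}f\le CT\mathcal E(f)+2\eta M^2.$$
Now $\operatorname{Var}P^tf-\operatorname{Var}P^{t+1}f\ge\mathcal E(P^tf)/N$, so some $t'<t$ has $\mathcal E(P^{t'}f)\le NM^2/t$. Hence
$$\operatorname{Var}P^tf\le M^2(CNT/t+2\eta). \tag{8}$$
Applied to the density of $\bar\lambda$, with $\eta$ small, this proves the upper bound in (a).

Suppose next that $f$ is invariant with $\pi(f\ne0)\le v\le1/4$. Taking $E=\{f=0\}$ gives $f_0^2\le CT\mathcal E(f)$. Taking $E=\{f\ne0\}$ then gives
$$\mathbb E[f^2;\Phi\in\bar\Gamma]\le C(\sqrt m+Tv^\zeta)\mathcal E(f). \tag{9}$$

We turn to single starting states. Let $f_t^x$ be the density with respect to $\pi$ of $R_t$ started from a uniform relabelling of $x$. Write $\operatorname{Av}$ for the average over $x\sim\pi$. Then $\operatorname{Av}f_t^x=1$, and $I_t=\operatorname{Av}\operatorname{Ent}f_t^x$ is the mutual information between $x$ and $R_t$.

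**Proposition 2.6.** *There is a $t_1\le CN\sqrt m\log^2N$ such that $I_t\le C\log N$ for all $t\ge t_1$.*

*Proof.* Write $f=f_t^x$ and $\operatorname{Ent}f=\operatorname{Ent}\mathbb E[f\mid\Phi]+\mathbb E\operatorname{Ent}(f\mid\Phi)$. The average of the first term is the mutual information between $x$ and a matrix $\Phi$ drawn from the posterior given $z=R_t$. This matrix depends on $z$ only through the $KV$ topic–word counts, so the average is at most $KV\log(N+1)$.

For each $\Phi$, $\operatorname{Av}\operatorname{Ent}(f\mid\Phi)$ is a conditional mutual information with $z$, and so is at most $N\log K$. Thus $\mathcal K^c$ contributes at most $\log K$. For $\Phi\in\mathcal K$, apply Lemma 1.4 over the documents. This leaves us to bound $\operatorname{Ent}f$ conditionally on $\Phi$ and on all documents but one, and we now work under this conditioning.

Let $\mathbf k$ be the vector of topic counts of the remaining document, and put $\bar f=\mathbb E[f\mid\mathbf k]$. Since $\theta$ depends on $z$ only through $\mathbf k$, Jensen's inequality and Lemma 1.4 give
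$$\operatorname{Ent}f=\mathbb E\operatorname{Ent}(f\mid\theta)+\operatorname{Ent}\mathbb E[f\mid\theta]\le\sum_i\mathbb E\operatorname{Ent}(f\mid z_{-i})+\operatorname{Ent}\bar f.$$
Let $v=\bar f/\mathbb Ef$, so that $v\le1/\mathbb P(\mathbf k)$. The quantity $v\log v-v+1$ is at most $C(\log N)(\sqrt v-1)^2$ if $v\le N^{K+2}$, and at most $v\log(1/\mathbb P(\mathbf k))$ otherwise. Also $\mathbb E(\sqrt{\bar f}-\sqrt{\mathbb Ef})^2\le2\operatorname{Var}\sqrt f$, because $\mathbb E\sqrt{\bar f}\ge\mathbb E\sqrt f$. Hence
$$\operatorname{Ent}\bar f\le C\log N\operatorname{Var}\sqrt f+\sum_{\mathbf k:\,\mathbb P(\mathbf k)<N^{-K-2}}\bar f(\mathbf k)\,\mathbb P(\mathbf k)\log\frac1{\mathbb P(\mathbf k)}.$$
The last sum has at most $(m+1)^K$ terms, and $\operatorname{Av}\bar f=1$, so its average is at most $1/N$. By Lemma 2.2, $\operatorname{Var}\sqrt f\le C\sqrt m\sum_i\mathbb E\operatorname{Ent}(f\mid z_{-i})$.

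Summing over the documents and removing the conditioning, we obtain
$$I_t\le C\log N+C\sqrt m\log N\,\operatorname{Av}\mathcal H(f_t^x).$$
By convexity, $\operatorname{Ent}f-\operatorname{Ent}Pf\ge\mathcal H(f)/N$. So the excess of $I_t$ over $C\log N$ contracts by a factor $1-c/(N\sqrt m\log N)$ in every step. Since $I_0\le N\log K$, the claim follows. $\square$

To pass from logarithmic entropy to a warm start, we treat each level of the density separately. For $n\ge2$ put
$$h_n(v)=2^{-n/2}\min\big((v-2^n)^+,2^n\big).$$
Let $\varphi_n$ vanish near $0$ and have second derivative $2^{-n}$ on $[2^n,2^{n+1}]$ and $0$ elsewhere. Then $0\le\varphi_n(v)\le v$ and
$$\varphi_n(v)-\varphi_n(v')-\varphi_n'(v')(v-v')\ge\tfrac12\big(h_n(v)-h_n(v'))^2.$$
Take $v=f$ and $v'=P_if$, and average over $i$. By convexity,
$$\mathbb E\varphi_n(f)-\mathbb E\varphi_n(Pf)\ge\mathcal E(h_n(f))/(2N).$$
Therefore $\sum_t\mathcal E(h_n(f_t^x))\le2N$. The function $h_n(f_t^x)$ is supported on a set of measure at most $2^{-n}$, so (9) gives
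$$\sum_t\mathbb E\big[f_t^x;\ 2^{n+1}\le f_t^x<2^{n+2},\ \Phi\in\bar\Gamma\big]\le CN(\sqrt m+T2^{-\zeta n}). \tag{10}$$

By Proposition 2.6 there is an $n_1\le C\log N$ with $\operatorname{Av}\mathbb E[f_t^x;f_t^x\ge2^{n_1}]\le\eta$ for $t\ge t_1$. Also $\operatorname{Av}\mathbb E[f_t^x;\Phi\notin\bar\Gamma]=\mu(\bar\Gamma^c)\le2\eta$. Summing (10) over $2\le n\le n_1$, we find a time
$$t_2\le t_1+CN(\sqrt m\log N+T)\quad\text{with}\quad\operatorname{Av}\mathbb E[f_{t_2}^x;f_{t_2}^x\ge8]\le4\eta.$$
Now apply (8) to $f_{t_2}^x\mathbf 1\{f_{t_2}^x<8\}$. After $CNT$ more steps, the average total variation distance is at most $4\eta+4\sqrt{3\eta}\le11\sqrt\eta$. The distance thus exceeds $\kappa$ only on a set of starting states of measure at most $11\sqrt\eta/\kappa$. This proves the upper bound in (b).

For the lower bounds we exhibit a slow statistic, which measures how sparse the documents are. Let $A$ be a large constant, $\delta'=A\delta$, $J'=J_1(\delta')$ and $W=rDJ'$. Define the invariant function
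$$F(z)=\mathbb E\Big[\sum_{d,k}\log(\theta_{dk}+\delta')\,\Big|\,z\Big].$$

**Proposition 2.7.** *The constant $A$ and a constant $\epsilon>0$ can be chosen so that, on an intersection of likely events,*
$$\sup_v\pi(|F-v|\le\epsilon W)\le3\eta\qquad\text{and}\qquad\mathcal E(F)\le CW^2/T.$$

*Proof.* Until $A$ is chosen, constants do not depend on it. Splitting according to whether $\underline\theta\le\sqrt A\,\delta$, and using $J'\ge c(\delta')^{\alpha-1}$, we get
$$\mathbf E\frac\delta{(\underline\theta+\delta)(\underline\theta+\delta')}\le\frac{C(\sqrt A\,\delta)^\alpha}{\delta'}+\frac{KJ'}{\sqrt A}\le CA^{-b/2}J'. \tag{11}$$

Given $z$, the proportions are independent of $\Phi$. So $g(\Phi)=\mathbb E[F\mid\Phi]$ is the sum over the documents of the integrals $\int a\,d\nu_\Phi$ of Lemma 2.1(iv). We claim that on $\Gamma$,
$$\frac d{d\tau}\Big|_{\tau=0}g(e^{\tau H_0}\Phi)\ge cDJ'. \tag{12}$$
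By (3), $\omega_d$ is within a factor $C\xi_d$ of $(\underline\theta_d^*+\delta')^{-1}$. By (3), (11) and Markov's inequality, it is likely that the error terms in Lemma 2.1(iv) sum to at most $CA^{-b/2}DJ'$, uniformly on $\Gamma$.

The main term of document $d$ equals $(1/K+\delta')\sum_k(\hat\theta_{dk}+\delta')^{-1}-K$. It is nonnegative by convexity, and it is at least $\omega_d/(2K)$ when $\omega_d\ge2K^2$. So it is at least $cX_d$, where
$$X_d=\frac{\mathbf 1\{\xi_d\le3,\ \underline\theta_d^*\le1/(4K^2)\}}{\underline\theta_d^*+\delta'}.$$
Given $\Phi^*$, the $X_d$ are independent and bounded by $1/\delta'$, and they have mean at least $cJ'$. The variance of their sum, divided by its squared mean, is at most $C/(D\delta'J')\le CA^{-\alpha}$. Hence (12) holds on a likely event when $A$ is large.

Since $H_0^2=H_0$, the orbits $e^{\tau H_0}\Phi=\Phi+(e^\tau-1)H_0\Phi$ are straight lines. Let $E=\{\Phi\in\Gamma:|g-v|\le2\epsilon W\}$. By (12) and the convexity of $\Gamma$, the sets $e^{\tau H_0}E$ are disjoint for values of $\tau$ more than $C\epsilon r$ apart. For $0\le\tau\le r$ they lie in $\{|u|\le C\}$, and each has at least the volume of $E$. So $E$ has $u$-volume at most $C\epsilon$, and $\mu(E)\le C\epsilon$ by Proposition 2.4(ii).

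Next, by Jensen's inequality, Lemma 2.1(iv) and Markov's inequality, it is likely that on $\Gamma$,
$$\operatorname{Var}(F\mid\Phi)\le C\sigma^2\sum_d\omega_d^2\le\frac{C\delta^2}{\delta'}\sum_d\frac{\xi_d^2}{\underline\theta_d^*+\delta'}\le\frac{C\delta^2DJ'}{\delta'}.$$
Since $\delta/(\underline\theta+\delta)\le\delta'/(\underline\theta+\delta')$, (11) gives $\delta^2J_2(\delta)\le CA^{-b/2}\delta'J'$. As $W^2=D(J')^2/J_2(\delta)$, the variance is at most $CA^{-b/2}W^2$. Altogether,
$$\pi(|F-v|\le\epsilon W)\le2\eta+C\epsilon+CA^{-b/2}\epsilon^{-2}.$$
Choose first $\epsilon$ small and then $A$ large to obtain the first assertion.

For the second, let $n_{dk}$ count the positions of document $d$ that have topic $k$. Then $F=\sum_{d,k}G(n_{dk})$, where $G(n)$ is the mean of $\log(B_n+\delta')$ and $B_n$ is Beta$(n+\alpha,m-n+(K-1)\alpha)$. We can realize $B_{n+1}$ as $B_n+B'$, where $(B_n,B',1-B_{n+1})$ is a Dirichlet vector with middle parameter $1$. So $G(n+1)-G(n)$ is nonnegative and at most the mean of $B'/(B_n+\delta')$. This mean is at most $1/(m\delta')$, and for $n\ge1$ it is at most $1/(n+\alpha-1)$. Thus
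$$0\le G(n+1)-G(n)\le\frac C{n+1+m\delta'}.$$
For $i$ in document $d$, $F$ differs from $G(n_{dz_i})-G(n_{dz_i}-1)$ by a function of $z_{-i}$. Consequently
$$\mathcal E(F)\le C\,\mathbb E\sum_{d,k}\frac{n_{dk}}{(n_{dk}+m\delta')^2}\le\frac Cm\,\mathbb E\sum_{d,k}\frac1{\theta_{dk}+\delta'},$$
where the last step is Jensen's inequality given $z$. Averaged over corpora drawn from the model, the last posterior expectation equals $KDJ'$. So it is likely that $\mathcal E(F)\le CDJ'/m$. Since $J'\ge J_1(\delta)/A$, this is at most $CAW^2/T$. $\square$

For the stationary chain,
$$\mathbb E\big(F(R_t)-F(R_0)\big)^2=2\langle F,(I-P^t)F\rangle\le2t\,\mathcal E(F)/N.$$
Take $t=\lfloor cNT\rfloor$ with $c$ small. Then $|F(R_t)-F(R_0)|>\epsilon W$ has probability at most $\eta^2$.

So for $x$ in a set of measure at least $1-\eta$, the chain started at $x$ lies in $\{|F-F(x)|\le\epsilon W\}$ at time $t$ with probability at least $1-\eta$. This set is invariant and has measure at most $3\eta$. The distance to $\pi$ is therefore at least $1-4\eta$, which is the lower bound in (b).

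For (a), let $v$ be a median of $F$, and start from $\pi$ conditioned on $\{F\le v\}$. This start is $2$-warm. At time $t$ the set $\{F\le v+\epsilon W\}$ has probability at least $1-2\eta^2$, while its stationary probability is at most $1/2+3\eta$. The distance exceeds $\kappa$ when $\eta$ is small.

Running the whole argument with a sufficiently small number in place of $\eta$ proves Theorem 1.3. $\square$

**Final remarks.** The theorem concerns starts that are typical for the posterior, so it measures the time between nearly independent samples. It does not bound the burn-in from an arbitrary state. The constants depend on $K$ and $V$, and we have not determined the right power of the logarithm in (b) when $T$ is close to $\sqrt m$.

The conjecture at the end of [11], that $\alpha<1/2$ requires order $m^{3-2\alpha}\log m$ steps, was made for two documents and lies outside our assumptions. For corpora drawn from the model, Theorem 1.3 shows that the dependence on $\alpha$ goes the other way as soon as $D/\log m\to\infty$.

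## 3 Appendix

We prove Lemma 2.1. Let $\Psi(\theta)=\ell(\hat\theta\Phi)-\ell(\theta\Phi)$. Its Hessian along the simplex lies between $cm$ and $Cm$. By the optimality conditions at $\hat\theta$,
$$\Psi(\theta)=\sum_k\lambda_k\theta_k+\Psi_0(\theta),\qquad0\le\lambda_k\le Cm,\qquad\lambda_k\hat\theta_k=0,$$
where $\Psi_0$ is of order $m|\theta-\hat\theta|^2$ and $|\nabla\Psi_0|\le Cm|\theta-\hat\theta|$. Put
$$R(\theta)=\sqrt m+m|\theta-\hat\theta|,\qquad\varepsilon_k(\theta)=\frac1{R(\theta)+\lambda_k}.$$
Let $k(\theta)$ be the index of a largest coordinate of $\theta$. Let $Q_M(\theta)$ be the set of $\theta'$ in the simplex with $|\theta_k'-\theta_k|\le M\varepsilon_k(\theta)$ for all $k\ne k(\theta)$. For fixed $M$ and large $m$, this is a product of intervals in those coordinates, and on it $\theta'_{k(\theta)}\ge1/(2K)$. Below, only constants written $C_M$ depend on $M$.

If $\lambda_{k(\theta)}>0$, then $|\theta-\hat\theta|\ge1/K$. So $\varepsilon_{k(\theta)}$ is always of order $1/R$. It follows that for $M\ge1$, $\theta'\in Q_M(\theta)$ and every $k$,
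$$|\theta_k'-\theta_k|\le CM\varepsilon_k(\theta),\qquad\frac1{CM}\le\frac{R(\theta')}{R(\theta)}\le CM,\qquad|\Psi(\theta')-\Psi(\theta)|\le CM^2. \tag{13}$$
The volume $|Q_1(\theta)|$ is of order $R\prod_k\varepsilon_k$, and the integral of $e^{-\Psi}\operatorname{Dir}$ over $Q_1(\theta)$ is of order
$$e^{-\Psi(\theta)}|Q_1(\theta)|\prod_k(\theta_k+\varepsilon_k)^{\alpha-1}. \tag{14}$$

*Proof of (i).* With $\hat\varepsilon_k=\varepsilon_k(\hat\theta)$, we have
$$\int_0^\infty e^{-\lambda_kx-cm(x-\hat\theta_k)^2}x^{\alpha-1}dx\le C\hat\varepsilon_k(\hat\theta_k+\hat\varepsilon_k)^{\alpha-1}.$$
Multiply over $k\ne k(\hat\theta)$, and bound the normalizing constant from below by (14) at $\hat\theta$. This handles the region $\theta_{k(\hat\theta)}\ge1/(2K)$. The rest contributes at most $m^Ce^{-cm}$.

*Proof of (ii).* For $0\le x_0<x_1$, Cauchy–Schwarz and Fubini give
$$\begin{aligned}\int_{x_0}^{x_1}(g(x)-g(x_1))^2x^{\alpha-1}dx&\le\int_{x_0}^{x_1}\frac{1-(x_0/x)^\alpha}\alpha\,dx\int_{x_0}^{x_1}g'(x)^2x^\alpha dx\\&\le\frac{C(x_1-x_0)^2}{x_1}\int_{x_0}^{x_1}g'(x)^2x^\alpha dx.\end{aligned}$$
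For the $k$th side of $Q_M(\theta)$, the constant is at most $C_M\varepsilon_k^2/(\theta_k+\varepsilon_k)$. This is at most $C_M/(ms)$. Indeed, if $\theta_k\ge s/4$ we use $\varepsilon_k\le\sigma$, and otherwise $R\ge m(\sigma+\hat\theta_k-\theta_k)\ge3ms/4$.

On $Q_M(\theta)$, the measure $\nu$ is comparable to a product measure by (13). In the coordinates $k\ne k(\theta)$ we also have $|\nabla g|_{\theta'}^2\ge c\sum_k\theta_k'(\partial_kg)^2$. So Lemma 1.4 gives
$$\int_{Q_M(\theta)}(g-\bar g)^2d\nu\le\frac{C_M}{ms}\int_{Q_M(\theta)}|\nabla g|^2_{\theta'}\,d\nu(\theta'), \tag{15}$$
where $\bar g$ is the $\nu$-mean of $g$ on $Q_M(\theta)$.

Suppose that $M\ge2$ and $\Psi(\theta)\ge2M$. Put $\tau=M/\Psi(\theta)\le1/2$ and $\tilde\theta=\theta+\tau(\hat\theta-\theta)$. By convexity, $\Psi(\tilde\theta)\le\Psi(\theta)-M$. Moreover $R(\tilde\theta)\ge R(\theta)/2$ and
$$|\tilde\theta_k-\theta_k|/\varepsilon_k(\theta)\le C\tau(1+\Psi(\theta))\le CM.$$
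Hence $Q_1(\tilde\theta)\subseteq Q':=Q_{CM}(\theta)$. By (13) and (14), $\nu(Q')\ge e^MM^{-C}\nu(Q_1(\theta))$. Applying (15) on $Q'$, we get
$$\int_{Q_1(\theta)}g^2d\nu\le\frac{C_M}{ms}\int_{Q'}|\nabla g|_{\theta'}^2\,d\nu+M^Ce^{-M}\int_{Q'}g^2d\nu.$$

Integrate this over $\{\Psi\ge2M\}$ against $d\theta/|Q_1(\theta)|$. On the right, a point $\theta'$ occurs only for $\theta\in Q_{CM^2}(\theta')$, so by (13) it gets weight at most $M^C$. On the left, a point $\theta'$ with $\Psi(\theta')\ge2M+C$ occurs for all $\theta\in Q_c(\theta')$, so it gets weight at least $c$. Fixing $M$ large, we conclude that
$$\int_{\{\Psi\ge2M+C\}}g^2d\nu\le\frac{C_M}{ms}\int|\nabla g|_\theta^2\,d\nu+\frac12\int g^2d\nu.$$
The set $\{\Psi<2M+C\}$ lies in $Q_{M'}(\hat\theta)$ for a constant $M'$. Subtract from $g$ its mean on this box, and add (15) for the box. This proves (ii).

*Proof of (iii).* Let $Y=1+\sqrt m\,|\theta-\hat\theta|$. In a direction $v$ with zero sum, the first and second derivatives of $\ell$ at $\theta\Phi$ are bounded by $C\sqrt m|v|\rho Y$ and $Cm|v|^2$. With $\Delta=H\Phi+U$, it suffices to show that
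$$\big|\partial_\tau^np(\Phi+\tau\Delta)\big|_{\tau=0}\le C\rho^n\big(|H|/s+\sqrt m|U|\big)^np(\Phi),\qquad n=1,2. \tag{16}$$
Differentiating under the integral sign produces a factor of at most $C(\sqrt m|\Delta|\rho Y)^n$. By (i), this gives (16) if $s\le2\sigma$.

Otherwise $\min_k\hat\theta_k\ge s/2$. Take a smooth cutoff $\chi$ that equals $1$ within $s/8$ of $\hat\theta$, vanishes beyond $s/4$, and has $n$th derivatives $O(s^{-n})$. For the part of $p$ with the factor $1-\chi$, (i) gains a factor $e^{-cms^2}\le C(\sigma/s)^n$, which is enough. In the other part, substitute $\theta'=\theta(I+\tau H)$ to get
$$\int\exp\ell\big(\theta'\Phi+\tau\theta'(I+\tau H)^{-1}U\big)\,\frac{(\chi\operatorname{Dir})(\theta'(I+\tau H)^{-1})}{\det(I+\tau H)}\,d\theta'.$$
On the support of $\chi$ all coordinates are at least $s/4$. So at $\tau=0$, the $n$th derivative of the second factor is at most $C(|H|/s)^n\operatorname{Dir}(\theta')$. The $n$th derivative of the first factor is at most $C(\rho Y(\sqrt m|U|+|H|))^n$ times that factor. Now (i) gives (16).

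*Proof of (iv).* Since $\delta'\ge\sigma$, we have $(\hat\theta_k+\delta')/(\theta_k+\delta')\le Y$, and so $|a(\theta)-a(\hat\theta)|\le C\sigma\omega Y^2$. With (i), this gives the variance bound. It also gives $|a-\bar a|\le C\sigma\omega Y^2$, where $\bar a=\int a\,d\nu$.

The required derivative is that of
$$p(\Phi)^{-1}\int(a-\bar a)\,e^{\ell(\theta(I+\tau H_0)\Phi)}\operatorname{Dir}(\theta)\,d\theta.$$
Direct differentiation bounds it by $C\rho\omega$, and the claimed main term is $O(\omega)$. This settles the case $s\le2\sigma$.

Otherwise, the part with $1-\chi$ is $O(\rho\omega\sigma/s)$ as before. After the same substitution, the part with $\chi$ has derivative
$$-\int\chi\,\nabla a(\theta)\cdot\theta H_0\,d\nu+O(\sigma\omega/s).$$
On the support of $\chi$, the function $\nabla a(\theta)\cdot\theta H_0$ is bounded by $C\omega$ and has gradient $O(\omega/s)$. By (i), the derivative therefore equals $-\nabla a(\hat\theta)\cdot\hat\theta H_0+O(\sigma\omega/s)$. Since $(\hat\theta H_0)_k=\hat\theta_k-1/K$, this is the stated formula. $\square$
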